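\documentclass{scrartcl}
\usepackage{tikz}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\newcommand{\spn}{\textsc{spn}}
\newcommand{\spns}{{\spn}s}
\newcommand{\map}{\textsc{map}}
\newcommand{\np}{\textsc{np}}
\newcommand{\p}{\textsc{p}}
\DeclareMathOperator{\cut}{cut}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Inapproximability of \\ Maximum A Posteriori Inference \\ in Sum-Product Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Conaty, Mau\'a and de Campos proved that, unless \p\ equals \np, maximum a posteriori inference in sum-product networks of size $s$ cannot be approximated within $2^{s^\varepsilon}$ for any $\varepsilon<1$, even in trees of height three without evidence. We give a short proof of this theorem. A tree of height two assigns each cut of a graph a probability proportional to its size. An approximate solution for a product of many such trees must then contain an exact maximum cut. The only result we assume is the \np-completeness of maximum cut. We also give a brief derivation of the accompanying guarantee for the max-product algorithm.
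\end{abstract}

\section{Introduction}

A probabilistic model is often used to complete an image, label a sentence or diagnose a fault by selecting the likeliest values of the unobserved variables. This task is known as maximum a posteriori (\map) inference. In sum-product networks (\spns) \cite{PD11} it is intractable, although any marginal probability can be found in one pass through the network.

Conaty, Mau\'a and de Campos \cite{CMC17} determined how badly approximation fails. Their main theorem \cite[Theorem~3]{CMC17} excludes a factor $2^{s^\varepsilon}$, where $s$ is the input size and $\varepsilon<1$, already in trees of height three. They encode each clause of a 3-\textsc{sat} formula by seven product nodes and multiply copies of the resulting network. They then bound the optimum in the satisfiable and unsatisfiable cases, and solve for a number of copies that separates the two bounds.

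De Campos \cite[Theorems~8 and~9]{dC10} had earlier argued in this way for partial \map\ in tree-shaped Bayesian networks, following Park and Darwiche \cite{PD04}. His reduction from \textsc{max-2-sat} uses two unequal mixture components per clause and an extra variable to balance them. Mei, Jiang and Tu \cite{MJT18} gave a shorter argument for \spns\ by converting Bayesian networks into \spns. It takes the inapproximability theorem of de Campos as given, and their statement has no bound on the height.

In this paper we prove the full theorem from the exact maximum cut problem. Two choices shorten the argument. First, the formula for the size of a cut, $\sum x_u(1-x_v)$, is already an \spn\ up to scaling, so there are no truth tables to expand and no terms to balance. The same network gives \np-completeness at height two, for which \cite{CMC17} uses a separate reduction. Second, we read a maximum cut directly from the approximate solution, and never compare its probability with a threshold. All constants cancel, the two cases disappear, and the analysis becomes the single line~\eqref{eq:loss}. Table~\ref{tab:proofs} compares the proofs.

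\begin{table}[h]\centering\small
\begin{tabular}{llll}
\toprule
\textsc{Proof} & \textsc{Starts from} & \textsc{Products per constraint} & \textsc{Last step}\\ \midrule
\cite{dC10} & \textsc{max-2-sat} & 2, with a balancing variable & separate two bounds\\
\cite{CMC17} & 3-\textsc{sat} & 7 & separate two bounds\\
\cite{MJT18} & theorem of de Campos & inherited & convert the model\\
Here & maximum cut & 2 & take the best copy\\ \bottomrule
\end{tabular}
\caption{Proofs that exclude a factor $2^{s^\varepsilon}$. The first concerns Bayesian networks, and the third does not bound the height.}
\label{tab:proofs}
\end{table}

The general outline is inherited: mixtures over constraints and amplification by repetition come from \cite{PD04,dC10,CMC17}. Taking the best of many copies is the classical way of excluding additive approximations \cite[Chapter~6]{GJ79}, applied here to log-probabilities.

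Section~\ref{sec:spns} fixes the definitions. Section~\ref{sec:complexity} contains the proof, followed by a discussion of tightness on which the proof does not depend. Section~\ref{sec:conclusion} concludes.

\section{Sum-Product Networks}\label{sec:spns}

We use the model of \cite{CMC17}. All variables have finite domains. An \spn\ is a rooted acyclic graph in which every node represents a distribution over a nonempty set of variables, called its \emph{scope}.
\begin{itemize}
\item A \emph{leaf} holds a distribution of one variable, given as a table.
\item A \emph{sum node} is a convex combination of children that have a common scope.
\item A \emph{product node} is the product of children whose scopes are pairwise disjoint.
\end{itemize}
We write $S(x)$ for the probability that the root of $S$ assigns to a configuration $x$. The \emph{height} of $S$ is the number of arcs on a longest path from the root. \emph{Evidence} is an assignment $e$ to some of the variables, and $x\sim e$ means that $x$ agrees with it.

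\begin{definition}[\map\ inference]
The input consists of an \spn\ $S$ with rational parameters and evidence $e$. The functional problem asks for a maximizer of $S(x)$ over $x\sim e$. The decision problem asks whether the maximum reaches a given rational number.
\end{definition}

\begin{definition}[Approximation]
An $r$-approximation algorithm, where $r$ may depend on the input, returns in polynomial time some $\tilde x\sim e$ with $S(\tilde x)\geq r^{-1}\max_{x\sim e}S(x)$.
\end{definition}

The \emph{size} $s$ of an input is its length in bits. As in \cite{CMC17}, graphs are given by adjacency lists and rationals by pairs of integers, all written in binary.

\section{Complexity Results}\label{sec:complexity}

Let $G$ be a simple undirected graph with vertices $1,\dotsc,n$ and $m\geq1$ edges. We discard isolated vertices, so that $n\leq 2m$. For $x\in\{0,1\}^n$, let $\cut(x)$ be the number of edges whose endpoints receive different values. Given $G$ and an integer $c$, it is \np-complete to decide whether $\cut(x)\geq c$ for some $x$ \cite{GJS76}.

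We begin at height two. The statement is \cite[Theorem~1]{CMC17}, and the proof builds the only network we need.

\begin{theorem}\label{thm:two}
The decision version of \map\ is \np-complete, and remains so for trees of height two without evidence.
\end{theorem}

\begin{proof}
A configuration serves as a certificate, so the problem is in \np. For each of the $2m$ ordered pairs $(u,v)$ of adjacent vertices of $G$, take a product node with $n$ leaves of its own: one forces $X_u=1$, one forces $X_v=0$, and the others make the remaining variables uniform on $\{0,1\}$. Let $T$ be the sum of these nodes with equal weights (Figure~\ref{fig:cut}). Then
\begin{equation}\label{eq:cut}
T(x)=\frac{1}{2m}\sum_{(u,v)}\frac{x_u(1-x_v)}{2^{n-2}}=\frac{\cut(x)}{m\,2^{n-1}}\,.
\end{equation}
So $G$ has a cut of size at least $c$ exactly when $\max_x T(x)\geq c/(m2^{n-1})$.
\end{proof}

\begin{figure}[t]\centering
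\begin{tikzpicture}[thick]
\node[draw,circle,label=above:{$T$}] (T) at (0,2.9) {$+$};
\foreach \pa/\pb/\pc/\xo [count=\idx] in
 {1/0/{\frac12}/-5.1, 0/1/{\frac12}/-1.7, {\frac12}/1/0/1.7, {\frac12}/0/1/5.1}{
 \begin{scope}[xshift=\xo cm]
  \node[draw,circle] (P\idx) at (0,1.4) {$\times$};
  \node[draw,circle,inner sep=1pt,label=below:{$\pa$}] (A\idx) at (-1,0) {$X_1$};
  \node[draw,circle,inner sep=1pt,label=below:{$\pb$}] (B\idx) at (0,0) {$X_2$};
  \node[draw,circle,inner sep=1pt,label=below:{$\pc$}] (C\idx) at (1,0) {$X_3$};
 \end{scope}
 \draw (T)--(P\idx);
 \draw (P\idx)--(A\idx);
 \draw (P\idx)--(B\idx);
 \draw (P\idx)--(C\idx);
}
\end{tikzpicture}
\caption{The network $T$ for the path with edges $\{1,2\}$ and $\{2,3\}$. Each leaf is labeled with its probability of the value 1. The four weights equal $1/4$.}
\label{fig:cut}
\end{figure}

One more level gives the main theorem.

\begin{theorem}\label{thm:main}
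Let $0\leq\varepsilon<1$. If \map\ has a $2^{s^\varepsilon}$-approximation algorithm on trees of height three with binary variables and no evidence, then $\p=\np$.
\end{theorem}

\begin{proof}
Fix a positive integer $k$ with $k/(k+4)\geq\varepsilon$. Let $S$ be the product of $q=m^{k+1}$ copies of $T$ over disjoint sets of variables. This is a tree of height three, constructible in polynomial time. It has $O(qm^2)=O(m^{k+3})$ nodes, and each node with its incoming arc takes $O(\log m)$ bits. Hence $s\leq m^{k+4}$, and so $s^\varepsilon\leq m^k$, once $m$ exceeds a constant. Smaller graphs are solved by enumeration.

Run the algorithm on $S$. Its output $\tilde x=(x^1,\dotsc,x^q)$ is a list of $q$ cuts of $G$, one for each copy. Let $c^*\leq m$ be the size of a maximum cut. If every cut in the list had size at most $c^*-1$, then~\eqref{eq:cut} would give
\begin{equation}\label{eq:loss}
\frac{S(\tilde x)}{\max_x S(x)}=\prod_{t=1}^q\frac{\cut(x^t)}{c^*}\leq\Bigl(1-\frac1m\Bigr)^{q}\leq\exp(-m^k)<2^{-s^\varepsilon},
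\end{equation}
contrary to the guarantee of the algorithm. So the largest cut in the list is a maximum cut, and we have found it in polynomial time.
\end{proof}

This completes the proof. The rest of the section comments on its ingredients and on the strength of the statement.

The argument does not rely on any difficulty peculiar to maximum cut. One can start from a 3-\textsc{sat} formula with $m$ clauses instead, at the price of a ternary variable $Y_i$ for each clause. For the $j$th literal of clause $i$, take a product node that makes the literal true, forces $Y_i=j$ and leaves all other variables uniform. The average of these $3m$ nodes is proportional to the number of clauses whose selected literal is true, and this number can reach $m$ exactly when the formula is satisfiable. This network can replace $T$ above.

The product at the root, on the other hand, cannot be avoided. A mixture of at most $s$ fully factorized distributions is approximated within a factor $s$ by the mode of the component with the largest weighted maximum. Every \spn\ of height at most two is such a mixture, and so is every \spn\ of height three whose root is a sum. A hard family of height three therefore needs a product root. With $q$ children it is approximable within $s^q$, so it also needs $q>s^\varepsilon/\log_2 s$.

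We turn to the upper bound \cite[Theorem~4]{CMC17}. The \emph{max-product} algorithm \cite{PD11} maximizes each leaf subject to the evidence, evaluates the network with weighted maxima in place of weighted sums, and traces the maximizing choices back to a configuration. Its guarantee follows quickly from two known observations: an \spn\ is a mixture of induced trees \cite{ZPG16}, and max-product finds the best of them \cite{MJT18}. We include their justification.

\begin{theorem}\label{thm:upper}
Max-product is a $D$-approximation algorithm on every \spn, where $D$ is the product of the numbers of children of the sum nodes.
\end{theorem}

\begin{proof}
Expand $S$ by distributivity into nonnegative terms, $S=\sum_F F$. A term arises by descending from the root, keeping one child of each sum node and all children of each product node. No node is reached twice, because the children of a product have disjoint scopes. Hence there are at most $D$ terms.

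The terms of a sum node are the weighted terms of its children. Those of a product node are products of freely chosen terms of its children, over disjoint variables. So max-product finds a pair $(\tilde F,\tilde x)$ maximizing $F(x)$ over all terms $F$ and all $x\sim e$. For any $x\sim e$ we get $S(x)\leq D\,\tilde F(\tilde x)\leq D\,S(\tilde x)$.
\end{proof}

Every positive integer $d$ satisfies $d\leq3^{d/3}$. A network with $a\leq s$ arcs thus has $D\leq3^{a/3}<2^{0.53s}$, which recovers \cite[Corollary~2]{CMC17}.

This bound also clarifies the phrase ``any sublinear function'' used informally in \cite{CMC17}. The adjacency lists of a tree name $a$ distinct nodes, which takes $\Omega(a\log a)$ bits. So $a=O(s/\log s)$, and max-product attains a factor $2^{O(s/\log s)}$ on trees. The phrase therefore cannot cover every exponent that is $o(s)$. The formal statement \cite[Theorem~3]{CMC17} concerns the exponents $s^\varepsilon$, as does Theorem~\ref{thm:main}.

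\section{Conclusion}\label{sec:conclusion}

We derived the main theorem of Conaty, Mau\'a and de Campos from one identity and one estimate. The identity writes the cut function of a graph as an \spn\ of height two. The estimate shows that a $2^{s^\varepsilon}$-approximation for a product of copies must solve one copy exactly. All restrictions of the original theorem are preserved: the network is a tree, its height is three, and there is no evidence. We did not revisit their separate inapproximability bound at height two, which rests on the hardness of approximating maximum independent set.

\end{document}
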